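\documentclass[nofootinbib,aps,twocolumn]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\data}{\mathcal{X}_{\rm data}}
\newcommand{\ns}{N_{\rm shot}}
\newcommand{\Nq}{N_{\vec{q}}}
\newcommand{\rhoq}[1]{\rho^{(\vec{q})}(#1)}
\newcommand{\om}{\vec{\omega}}
\newcommand{\tc}{\tilde{\vec{c}}}
\newcommand{\ta}{\tilde{\vec{a}}}
\newcommand{\hG}{\hat{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Averaging proof of the error bound for random quantum features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum kernel method (QKM) becomes usable on large datasets once its kernel is replaced by an inner product of short feature vectors.
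For kernels built from reduced density matrices, Nakaji, Tezuka, and Yamamoto constructed such vectors and stated how many features and measurement shots guarantee a given accuracy.
Their argument raises two issues.
The number of features comes from an imported theorem, which is proved with a net, a gradient estimate, and an optimization, and which carries a side condition.
The number of shots is derived from an inequality that omits a cross term.
This paper gives a short proof that avoids both issues and keeps the original constants.
We average the error over a small cube, an operation that merely rescales each cosine, and then take one expectation.
The only concentration result needed is Hoeffding's lemma for a single bounded random variable.
\end{abstract}
\maketitle

\section{Introduction}

Kernel methods are one of the main routes by which quantum computers enter machine learning.
In the quantum kernel method (QKM), a quantum device evaluates similarities between data and a classical computer solves a convex training problem \cite{havlicek,schuld}.
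Kernels that compare whole many-qubit states tend to generalize poorly, which has motivated kernels that compare reduced density matrices (RDMs) \cite{huang,kubler}.
Even for these, $M$ data produce a Gram matrix with $M^2$ entries.

Nakaji, Tezuka, and Yamamoto \cite{nty} removed this cost with two constructions: the deterministic quantum feature (DQF) for the inner product kernel and the random quantum feature (RQF) for the distance kernel.
The latter applies the random Fourier features of Rahimi and Recht \cite{rr} to measured Pauli coefficients; a related construction appears in \cite{gilfuster}.
The main theorem of Ref.~\cite{nty}, its Theorem~3, says that RQF reproduces every entry of the Gram matrix in the presence of shot noise, with a number of features that does not depend on $M$.

The independence of $M$ is the difficult part, because it rules out a union bound over pairs of data.
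Ref.~\cite{nty} obtains it by citing the uniform bound of \cite{rr} in the sharpened form due to Sutherland and Schneider \cite{ss}.
That bound is proved by controlling the error on a finite net and the gradient of the error everywhere.
Later analyses reach better rates through chaining \cite{szabo,dutta}, at the price of longer proofs.
As far as we are aware, the net argument has remained the simplest one.

Our contribution is a proof of the main theorem that needs no net and no gradient.
It rests on the fact that averaging a mixture of cosines over a small cube changes it nowhere by more than at the origin.
The largest error is therefore bounded by integrals over two fixed cubes, whose expectations can be taken point by point.
The shot noise is handled by one application of Jensen's inequality.

Section~\ref{sec:conventional} recalls the features and examines the existing proof.
Section~\ref{sec:estimates} states our two estimates, and Section~\ref{sec:features} draws from them the error bounds for DQF and RQF.
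Section~\ref{sec:discussion} concludes.
The appendices contain complete proofs.

\section{Conventional analysis}
\label{sec:conventional}

We begin with the setting of Ref.~\cite{nty}.
We then describe the two issues in its proof and the earlier work closest to our method.

\subsection{Preliminary}
\label{sec:preliminary}

\subsubsection{Kernels with RDM}

Let $\data$ consist of $M$ inputs.
Let $\rhoq{\vec{x}}$ be the RDM that encodes $\vec{x}$ on a nonempty set $\vec{q}$ of qubits, and let $\Nq\in\{2,4,8,\dots\}$ be its dimension.
The encoding is arbitrary.
For the Pauli strings $P_1=I,P_2,\dots,P_{\Nq^2}$ on these qubits, put
\begin{equation}
c_j(\vec{x})=\Tr\big(P_j\rhoq{\vec{x}}\big)/\Nq .
\end{equation}
Since $\Tr(P_jP_k)=\Nq\delta_{jk}$, we have $\rhoq{\vec{x}}=\sum_jc_j(\vec{x})P_j$ and
\begin{equation}
\label{eq:parseval}
\Tr\big(\rhoq{\vec{x}}\rhoq{\vec{x}'}\big)=\Nq\,\vec{c}(\vec{x})^T\vec{c}(\vec{x}'),
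\end{equation}
which is Theorem~1 of \cite{nty}.
We write $\|\cdot\|$ for the Euclidean norm.

\begin{definition}
The inner product kernel is the quantity \eqref{eq:parseval}.
The distance kernel is $Q(\vec{x},\vec{x}')=f(d^{\rm HS})$, where $f$ is continuous, $f(0)=1$, and
\begin{equation}
\label{eq:distance}
\begin{split}
d^{\rm HS}&=\tfrac14\Tr\big[(\rhoq{\vec{x}}-\rhoq{\vec{x}'})^2\big]\\
&=\tfrac14\Nq\|\vec{c}(\vec{x})-\vec{c}(\vec{x}')\|^2 .
\end{split}
\end{equation}
\end{definition}

Equation~\eqref{eq:distance} is the distance used in the proofs of \cite{nty}.
The definition in its main text can also be read as the square root of \eqref{eq:distance}.
We call this the unsquared distance, and our proof covers both readings.
In either case $Q(\vec{x},\vec{x}')=F(\vec{c}(\vec{x})-\vec{c}(\vec{x}'))$, with $F(\vec{a})=f(\Nq\|\vec{a}\|^2/4)$ or $F(\vec{a})=f(\sqrt{\Nq}\|\vec{a}\|/2)$, respectively.

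For RQF to be defined, $F$ must be positive definite on $\R^{\Nq^2}$.
This is assumed tacitly in \cite{nty} and explicitly here.
Bochner's theorem says that a continuous, real, positive definite function with $F(0)=1$ has the form
\begin{equation}
\label{eq:bochner}
F(\vec{a})=\E_{\om\sim P}\cos(\om^T\vec{a})
\end{equation}
for a probability distribution $P$.
Expanding the cosine of a difference turns \eqref{eq:bochner} into Theorem~2 of \cite{nty}.
We set\footnote{This is the definition of $\sigma_p$ in Appendix~A of \cite{nty}, on which its proof relies.
The statement of its Theorem~3 drops the square on the left-hand side.
That must be a misprint: for $f(s)=1-\theta+\theta e^{-s}$ and $\theta\to0$, it would promise failure probability $O(\theta^2)$ with a single frequency, whereas the probability is of order $\theta$.}
\begin{equation}
\sigma_p^2=\E_{\om\sim P}\|\om\|^2 .
\end{equation}

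\subsubsection{DQF and RQF}

The device supplies an estimate $\tc(\vec{x})$ of $\vec{c}(\vec{x})$, in which $\Nq\tilde c_j(\vec{x})$ is the mean of $\ns$ independent $\pm1$ outcomes of measuring $P_j$.
In particular, $|\tilde c_j|\le1/\Nq$ and $\tilde c_1=1/\Nq$.

\begin{definition}
DQF is the vector $\vec{z}(\vec{x})=\sqrt{\Nq}\,\tc(\vec{x})$.
RQF of dimension $D=2m$ is the vector
\begin{equation}
\vec{z}(\vec{x})=\frac{1}{\sqrt m}\Big(\sin\om_i^T\tc(\vec{x}),\ \cos\om_i^T\tc(\vec{x})\Big)_{i=1}^m ,
\end{equation}
where $\om_1,\dots,\om_m$ are drawn independently from $P$.
\end{definition}

It is convenient to use the nonnegative functions
\begin{equation}
\label{eq:G}
\begin{split}
G(\vec{a})&=\E_{\om\sim P}\big[1-\cos\om^T\vec{a}\big],\\
\hG(\vec{a})&=\frac1m\sum_{i=1}^m\big(1-\cos\om_i^T\vec{a}\big).
\end{split}
\end{equation}
With $\vec{a}=\vec{c}(\vec{x})-\vec{c}(\vec{x}')$ and $\ta=\tc(\vec{x})-\tc(\vec{x}')$, RQF satisfies $\vec{z}(\vec{x})^T\vec{z}(\vec{x}')=1-\hG(\ta)$.
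As in \cite{nty}, its error splits into a sampling error and a shot-noise error:
\begin{equation}
\label{eq:split}
\begin{split}
&|\vec{z}(\vec{x})^T\vec{z}(\vec{x}')-Q(\vec{x},\vec{x}')|\\
&\qquad\le|\hG(\ta)-G(\ta)|+|F(\ta)-F(\vec{a})| .
\end{split}
\end{equation}

\subsection{Issues of the conventional proof}
\label{sec:issues}

\subsubsection{Issue regarding the sampling error}

For the first term of \eqref{eq:split}, Ref.~\cite{nty} quotes Proposition~1 of \cite{ss}.
On a compact subset of $\R^d$ with diameter $\ell$, it bounds the probability that the uniform error reaches $\epsilon$ by
\begin{equation}
\label{eq:ss}
66\left(\frac{\sigma_p\ell}{\epsilon}\right)^2\exp\left(-\frac{D\epsilon^2}{8(d+2)}\right).
\end{equation}
The proof covers the set of differences by small balls and counts them.
It applies Hoeffding's inequality and a union bound at the centers, bounds the random Lipschitz constant of the error on a second event, and optimizes the radius to balance the two failure probabilities.
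The Lipschitz step needs care; Ref.~\cite{szabo} points out that its original version overlooked the randomness of the point where the gradient is largest.

Moreover, \eqref{eq:ss} is stated in \cite{ss} under the condition $\epsilon\le\sigma_p\ell$, which the main theorem of \cite{nty} does not impose.
The remaining range needs a further argument.
If $\epsilon$ is fixed and $\delta=\sigma_p^2\to0$, the theorem promises failure probability $\delta$ with bounded $D$, and Hoeffding's inequality does not give this even at one point.

\subsubsection{Issue regarding the shot noise}

For the second term of \eqref{eq:split}, the proof in \cite{nty} uses
\begin{equation*}
\big|\|\vec{a}+\vec{e}-\vec{e}'\|^2-\|\vec{a}\|^2\big|\le\|\vec{e}\|^2+\|\vec{e}'\|^2 ,
\end{equation*}
where $\vec{e}$ and $\vec{e}'$ are the estimation errors.
This fails when $\vec{e}'=0$ and $\vec{e}$ is a positive multiple of $\vec{a}\ne0$.
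The proof then applies Hoeffding's inequality to $\|\vec{e}\|^2$, which is not a mean of $\ns$ independent terms.
We will see that the stated number of shots is nevertheless sufficient.

\subsection{Remark on smoothing methods}

Replacing a net by local averages is the idea of the PAC-Bayesian method, as used by Audibert and Catoni \cite{catoni} and by Oliveira \cite{oliveira}.
The closest instance we know is Zhivotovskiy's proof of a singular value bound \cite[Proposition~2]{zhivotovskiy}, which compares uniform distributions on a small and a large ball.
There the function is bilinear and averaging leaves it unchanged.
For cosines we control the change by an averaged form of the classical inequality $|F(\vec{a}+\vec{u})+F(\vec{a}-\vec{u})-2F(\vec{a})|\le2(1-F(\vec{u}))$ for real characteristic functions.
Our use of the hyperbolic cosine of a norm follows Pinelis \cite{pinelis}.
We claim only the combination of these ideas into the proof below, and we use no result from these papers.

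\section{Two averaging estimates}
\label{sec:estimates}

This section provides one estimate for each term of \eqref{eq:split}.

\subsection{Estimate for the sampling error}

Write $y_+=\max\{y,0\}$.

\begin{theorem}
\label{th:sampling}
Let $P$ be any probability distribution on $\R^d$, let $G$ and $\hG$ be given by \eqref{eq:G}, and for $\ell>0$ put
\begin{equation}
\Delta=\sup_{\|\vec{a}\|\le\ell}|\hG(\vec{a})-G(\vec{a})| .
\end{equation}
Then, for $0<t\le1/2$,
\begin{equation}
\label{eq:sampling}
\E(\Delta-t)_+\le4\sigma_p^2\ell^2\exp\left(-\frac{mt^2}{d+2}\right).
\end{equation}
\end{theorem}

Appendix~\ref{app:sampling} contains the proof.
It also explains the number $d+2$: enlarging a cube by a factor $\kappa$ multiplies the integral of a quadratic form by $\kappa^{d+2}$.
For $\epsilon\le1$, Markov's inequality with $t=\epsilon/2$ recovers \eqref{eq:ss}, with $8/\epsilon$ in place of $66/\epsilon^2$ and without the side condition.

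\subsection{Estimate for the shot noise}

\begin{theorem}
\label{th:shot}
For every input $\vec{x}$ and every $\eta>0$,
\begin{equation}
\Prob\big[\|\tc(\vec{x})-\vec{c}(\vec{x})\|\ge\eta\big]\le2e^{-\ns\eta^2/2}.
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:shot}.
The whole vector thus obeys the same bound as a single Pauli expectation, and no union bound over the $\Nq^2$ coordinates is needed.

\section{Error bounds for the features}
\label{sec:features}

We now turn to the two kernels.
For each of them, with its own feature vector, let
\begin{equation}
\mathcal{E}=\sup_{\vec{x},\vec{x}'\in\data}|\vec{z}(\vec{x})^T\vec{z}(\vec{x}')-Q(\vec{x},\vec{x}')| .
\end{equation}
Throughout, $\epsilon>0$ and $0<\delta<1$.

\subsection{Error bound for the inner product kernel with RDM}

By \eqref{eq:parseval}, shot noise is the only error of DQF, so Theorem~\ref{th:shot} alone gives the following.

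\begin{corollary}
\label{co:dqf}
DQF satisfies $\Prob[\mathcal{E}\ge\epsilon]\le\delta$ if
\begin{equation}
\ns\ge\frac{8\Nq^2}{\epsilon^2}\log\left(\frac{2M}{\delta}\right).
\end{equation}
\end{corollary}

See Appendix~\ref{app:dqf} for the derivation.
Ref.~\cite{nty} states this bound with $18$ in place of $8$.

\subsection{Error bound for the distance kernel with RDM}

The next statement is the main theorem of \cite{nty}, with its constants unchanged.

\begin{theorem}
\label{th:main}
Let $f$ be $L_f$-Lipschitz on $[0,\infty)$.
For either reading of $d^{\rm HS}$, RQF satisfies $\Prob[\mathcal{E}\ge\epsilon]\le\delta$ if
\begin{equation}
\label{eq:shots}
\ns\ge\frac{8\Nq^2L_f^2}{\epsilon^2}\log\left(\frac{4M}{\delta}\right)
\end{equation}
and
\begin{equation}
\label{eq:dimension}
D\ge\frac{32(\Nq^2+2)}{\epsilon^2}\log\left(\frac{2112\,\sigma_p^2}{\epsilon^2\delta}\right).
\end{equation}
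\end{theorem}

Appendix~\ref{app:main} obtains it by inserting Theorems~\ref{th:sampling} and~\ref{th:shot} into \eqref{eq:split}.

\subsection{Summary and discussion on the proof}
\label{sec:summary}

In the conventional treatment of the sampling error, the net, its cardinality, the union bound, and the Lipschitz estimate together pass from single points to all points.
Here that passage is the one deterministic inequality \eqref{eq:deterministic}, which comes from the addition formula for the cosine.
All that remains of the net is the volume ratio of two cubes.
There are no two failure probabilities to balance, and small $\sigma_p$ is covered by the same computation.

Since nothing is differentiated, the argument also applies when $\sigma_p=\infty$, where \eqref{eq:dimension} cannot be met.
An example is $f(s)=e^{-s}$ with the unsquared distance.
Appendix~\ref{app:heavy} shows that, for the unsquared distance, \eqref{eq:dimension} may be replaced by
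\begin{equation}
\label{eq:heavy}
D\ge\frac{64}{\epsilon^2}\bigg[\Nq^2\log\bigg(1+\frac{160L_f\Nq^{3/2}}{\epsilon\delta}\bigg)+\log\frac{640}{\epsilon\delta}\bigg].
\end{equation}
This extension is not used in the proof of Theorem~\ref{th:main}.

\section{Discussion}
\label{sec:discussion}

The scalability of QKM with RDM depends on a feature dimension that does not grow with the dataset.
We derived this guarantee, together with the accompanying number of shots, from Hoeffding's lemma and two averaging steps.
The derivation confirms the constants of Ref.~\cite{nty} over the whole parameter range and repairs its treatment of the shot noise.

Our aim was simplicity, and the rate is not optimal.
Chaining removes the factor $\log(1/\epsilon)$ from \eqref{eq:dimension} and separates $\log(1/\delta)$ from the dimension, although with larger constants \cite{szabo}.
It would be interesting to know whether an equally short averaging argument can do the same.

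\newpage
\onecolumngrid
\appendix

\section{Proof of theorems for the averaging estimates}

Both proofs use Hoeffding's lemma \cite{hoeffding}: if $X$ takes values in an interval of length $2$, then
\begin{equation}
\label{eq:hoeffding}
\E\,e^{s(X-\E X)}\le e^{s^2/2}\qquad(s\in\R).
\end{equation}
(The logarithm of the left-hand side vanishes at $s=0$ together with its derivative.
Its second derivative is the variance of a distribution on that interval, and so is at most $1$.)

\subsection{Proof of Theorem~\ref{th:sampling}}
\label{app:sampling}

\begin{proof}
\emph{One point.}
Since $G,\hG\ge0$, we have $|\hG-G|\le\max\{G,\hG\}$, and hence everywhere on $\R^d$
\begin{equation}
\label{eq:envelope}
|\hG-G|\le t+B,\qquad B=G\,e^{mt(G-\hG-t)}+\hG\,e^{mt(\hG-G-t)}\ge0 .
\end{equation}
At a fixed point, $\hG$ is the mean of independent, identically distributed variables $X_1,\dots,X_m\in[0,2]$ with expectation $G$.
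By symmetry, the prefactor $\hG$ may be replaced by $X_1$ when computing $\E B$, and $\E[X_1e^{t(X_1-G)}]\le e^{2t}G$.
Applying \eqref{eq:hoeffding} to all the other factors $e^{\pm t(X_i-G)}$ and using $t\le1/2$ gives
\begin{equation}
\label{eq:pointwise}
\E B\le(1+e^{2t})\,G\,e^{mt^2/2-mt^2}\le4G\,e^{-mt^2/2}.
\end{equation}

\emph{All points.}
Let $\langle\cdot\rangle_r$ denote the average over $\vec{u}\in[-r,r]^d$.
The sine is odd, so $\langle\cos\om^T(\vec{a}+\vec{u})\rangle_r=\cos(\om^T\vec{a})\,\langle\cos\om^T\vec{u}\rangle_r$.
This differs from $\cos\om^T\vec{a}$ by at most $\langle1-\cos\om^T\vec{u}\rangle_r$.
Taking the mean over $\om\sim P$, or over $\om_1,\dots,\om_m$, we get
\begin{equation}
\label{eq:smoothing}
|\langle G(\vec{a}+\vec{u})\rangle_r-G(\vec{a})|\le\langle G\rangle_r,\qquad
|\langle\hG(\vec{a}+\vec{u})\rangle_r-\hG(\vec{a})|\le\langle\hG\rangle_r .
\end{equation}
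Let $\kappa>1$ and $r=\ell/(\kappa-1)$.
If $\|\vec{a}\|\le\ell$, the cube $\vec{a}+[-r,r]^d$ lies in $[-\kappa r,\kappa r]^d$, whose volume is $\kappa^d$ times as large.
Thus \eqref{eq:envelope} and \eqref{eq:smoothing} yield
\begin{equation}
\label{eq:deterministic}
\Delta\le t+\langle G+\hG\rangle_r+\kappa^d\langle B\rangle_{\kappa r}.
\end{equation}

\emph{Expectation.}
The integrands in \eqref{eq:deterministic} are nonnegative, so Fubini's theorem and \eqref{eq:pointwise} give
\begin{equation}
\label{eq:master}
\E(\Delta-t)_+\le2\langle G\rangle_r+4\kappa^de^{-mt^2/2}\langle G\rangle_{\kappa r}.
\end{equation}
From $1-\cos y\le y^2/2$ and $\langle(\om^T\vec{u})^2\rangle_s=\|\om\|^2s^2/3$ we have $\langle G\rangle_s\le\sigma_p^2s^2/6$ for all $s>0$.
Choose $\kappa$ by $\kappa^{d+2}=e^{mt^2/2}$, so that the claimed bound \eqref{eq:sampling} reads $4\sigma_p^2\ell^2/\kappa^2$.
The right-hand side of \eqref{eq:master} is then at most $(\frac13+\frac23)\sigma_p^2r^2=\sigma_p^2\ell^2/(\kappa-1)^2$, which proves the claim if $\kappa\ge2$.
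If $\kappa<2$, the claim is immediate, because $1-\cos y\le y^2/2$ already gives $\E\Delta\le\E\sup_{\|\vec{a}\|\le\ell}(G+\hG)\le\sigma_p^2\ell^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:shot}}
\label{app:shot}

\begin{proof}
Each $Y_j=\Nq(\tilde c_j-c_j)$ is a centered mean of $\ns$ independent $\pm1$ variables, and $\|\tc-\vec{c}\|^2$ is the average of the $\Nq^2$ numbers $Y_j^2$.
The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex on $[0,\infty)$, being a power series with nonnegative coefficients.
By Jensen's inequality and \eqref{eq:hoeffding},
\begin{equation}
\E\cosh\big(\lambda\|\tc-\vec{c}\|\big)\le\frac{1}{\Nq^2}\sum_{j=1}^{\Nq^2}\E\cosh(\lambda Y_j)\le e^{\lambda^2/(2\ns)} .
\end{equation}
Now apply Markov's inequality with $\lambda=\ns\eta$ and $\cosh(\lambda\eta)\ge e^{\lambda\eta}/2$.
\end{proof}

\section{Proof of theorems for the error bounds of the features}

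\subsection{Proof of Corollary~\ref{co:dqf}}
\label{app:dqf}

\begin{proof}
Let $\eta=\epsilon/(2\Nq)$.
By Theorem~\ref{th:shot}, with probability at least $1-\delta$ all $M$ inputs satisfy $\|\tc-\vec{c}\|<\eta$.
The vectors $\vec{c}$ and $\tc$ have norm at most $1$, so on this event $\Nq|\tc(\vec{x})^T\tc(\vec{x}')-\vec{c}(\vec{x})^T\vec{c}(\vec{x}')|<2\Nq\eta=\epsilon$ for every pair.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

\begin{proof}
Both $Q$ and $\vec{z}(\vec{x})^T\vec{z}(\vec{x}')$ lie in $[-1,1]$, so we may assume $\epsilon\le2$.
For a pair of inputs, let $\vec{a}$ and $\ta$ be as in \eqref{eq:split}.
Density matrices obey $\Tr[(\rho-\rho')^2]\le2$, whence $\|\vec{a}\|\le\sqrt{2/\Nq}$.
Also $\tilde a_1=0$ and $|\tilde a_j|\le2/\Nq$, whence $\|\ta\|\le2\sqrt{1-\Nq^{-2}}$.
The sum of these two bounds is $1+\sqrt3$ for $\Nq=2$ and at most $2+1/\sqrt2$ for $\Nq\ge4$.
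Therefore
\begin{equation}
\label{eq:norms}
\|\ta\|\le2,\qquad\|\ta\|+\|\vec{a}\|\le2.8 .
\end{equation}

\emph{Sampling error.}
Use Theorem~\ref{th:sampling} with $d=\Nq^2$, $\ell=2$, $m=D/2$, and $t=\epsilon/4$.
By Markov's inequality and \eqref{eq:dimension},
\begin{equation}
\label{eq:markov}
\Prob[\Delta\ge0.3\epsilon]\le\frac{20}{\epsilon}\,\E(\Delta-t)_+
\le\frac{320\,\sigma_p^2}{\epsilon}\exp\left(-\frac{D\epsilon^2}{32(\Nq^2+2)}\right)
\le\frac{320\,\epsilon\delta}{2112}<\frac\delta2 .
\end{equation}

\emph{Shot noise.}
Let $\eta=\sqrt{2\log(4M/\delta)/\ns}$, so that \eqref{eq:shots} says $\Nq L_f\eta\le\epsilon/2$.
By Theorem~\ref{th:shot}, with probability at least $1-\delta/2$ all $M$ inputs satisfy $\|\tc-\vec{c}\|\le\eta$.
On this event every pair has $\|\ta-\vec{a}\|\le2\eta$, and \eqref{eq:norms} gives
\begin{equation}
|F(\ta)-F(\vec{a})|\le\frac{\Nq L_f}{4}\,\|\ta-\vec{a}\|\,\big(\|\ta\|+\|\vec{a}\|\big)\le1.4\,\Nq L_f\eta\le0.7\epsilon .
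\end{equation}
For the unsquared distance we have directly $|F(\ta)-F(\vec{a})|\le\sqrt{\Nq}L_f\eta\le0.7\epsilon$.

With probability at least $1-\delta$, the right-hand side of \eqref{eq:split} is thus at most $\Delta+0.7\epsilon<\epsilon$ for all pairs.
\end{proof}

\subsection{Proof of the bound without a moment assumption}
\label{app:heavy}

\begin{proof}
We may assume $\epsilon\le2$ and $L_f>0$, and only \eqref{eq:markov} has to be replaced.
Inequality \eqref{eq:master} holds for every $\kappa>1$ and involves no moments.
For the unsquared distance and $\vec{u}\in[-r,r]^{\Nq^2}$, we have $G(\vec{u})\le L_f\sqrt{\Nq}\|\vec{u}\|/2\le L_f\Nq^{3/2}r/2$, while $G\le2$ everywhere.
With $\ell=2$ and $t=\epsilon/4$ this gives
\begin{equation}
\E(\Delta-t)_+\le\frac{2L_f\Nq^{3/2}}{\kappa-1}+8\kappa^{\Nq^2}e^{-D\epsilon^2/64}.
\end{equation}
Take $\kappa=1+160L_f\Nq^{3/2}/(\epsilon\delta)$.
Under \eqref{eq:heavy} each term is at most $\epsilon\delta/80$, so Markov's inequality again yields $\Prob[\Delta\ge0.3\epsilon]\le\delta/2$.
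\end{proof}

\end{document}
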